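# Sharp Sample Exponents for Efficient Off-policy Control with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emphatic weighting makes linear off-policy prediction stable at every discount rate. We ask what a corresponding guarantee costs in control, assuming only that the optimal action-value function is a bounded linear function of $n$ features. With the discount rate $\gamma$, the number of actions $A$, and the accuracy fixed, $O(n)$ samples suffice if computation is free. We give a polynomial-time off-policy algorithm that uses about $n^{\max(1,k/2)}$ samples, where $k$ is the least odd integer with $\gamma^{k+1}A<1$. Under the standard hardness hypothesis for planted constraint satisfaction, we prove lower bounds for all polynomial-time learners. For every $A\ge2$, the optimal exponent jumps from $1$ to $3/2$ exactly at $\gamma^2A=1$, where the classical stability argument for Q-learning ends. Each higher value $k/2$ is also optimal in an explicit range. For all $\gamma$ and $A$, the exponent is of order $1+\log A/\log(1/\gamma)$.

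**Keywords:** temporal-difference learning, off-policy control, function approximation, sample complexity, computational hardness

## 1. Off-policy Control with Parametric Value Functions

Q-learning estimates the values of the best policy from data generated by some other policy. Baird (1995) showed that with linear function approximation its parameters can diverge, even when the correct values are exactly representable. For *prediction*, in which the target policy is given, there are now inexpensive remedies. Sutton, Mahmood and White (2016) showed that reweighting the updates by a followon trace restores stability, and Yu (2015) proved that their emphatic algorithm converges. Sutton et al. left the extension to *control* for future work.

Control has been harder. Greedy-GQ (Maei et al. 2010) finds stationary points of a nonconvex objective. Ordinary linear Q-learning converges under conditions that force the discount rate to be small (Melo, Meyn & Ribeiro 2008, Chen et al. 2022). Efficient algorithms exist if the linear class is closed under Bellman backups (e.g., Fan 2026), but this asks much more of the features than that they represent the optimal values. Methods that need only representability search an exponentially large set of candidates (Kearns, Mansour & Ng 2000, Xie & Jiang 2021).

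The closest earlier work is that of Kane et al. (2022, 2023), who proved that control with linear optimal values is computationally hard when the horizon grows with the number of features. Golowich, Moitra and Rohatgi (2024) proved a cryptographic separation between exploration and supervised learning. These results do not cover the usual setting of Q-learning, in which the discount rate and action set are fixed and random actions supply all the information that is needed.

In this paper we study the *sample exponent* $\omega(\gamma,A)$ of that setting, the smallest power of $n$ that a polynomial-time learner can achieve as its number of samples. Writing $p\doteq\log A/\log(1/\gamma)$, our main result is as follows.

| Range | Sample exponent |
|---|---|
| $\gamma^2A<1$ | exactly $1$ |
| $\gamma^4A<1<\gamma^2A$ | exactly $3/2$ |
| $(2100/\gamma)^{k-1}\le A<\gamma^{-(k+1)}$, with $k\ge3$ odd | exactly $k/2$ |
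| all $\gamma\in(0,1)$ and $A\ge2$ | between $\max(1,p/720)$ and $\max(1,(p+1)/2)$ |

The upper bounds are unconditional and use only uniformly random behavior. The lower bounds above $1$ assume that planted constraint satisfaction is hard, and they hold however the learner chooses its actions. Prediction has exponent $1$ throughout, and so does control with unlimited computation. Thus, under this hypothesis, no system of emphases, traces or auxiliary weights can make control as cheap as prediction once $\gamma^2A>1$. With two actions, this happens at $\gamma=1/\sqrt2$.

We first review the quadratic stability argument, and then obtain the algorithm by replacing the square with a higher power. Next we develop a general way of hiding value from an efficient learner. We apply it at the first threshold and finally in the general case.

## 2. Stability of Q-learning at Small Discount Rates

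Consider a finite Markov decision process (MDP) with $A\ge2$ actions, rewards in $[-1,1]$, discount rate $\gamma\in(0,1)$, and a random start state $S_0$. Let $q_*$ be the optimal action-value function and $v_*(s)\doteq\max_aq_*(s,a)$. We assume that there are features $\phi(s,a)\in\mathbb R^n$ and an unknown vector $\theta_*$ with

$$q_*(s,a)=\theta_*^\top\phi(s,a),\qquad \|\phi(s,a)\|_1\le1,\qquad\|\theta_*\|_\infty\le1.\tag{1}$$

This is the natural scaling for tile coding and interpolation. Any other bound $W\ge1$ on the product of the two norms reduces to (1) by dividing the rewards and the accuracy by $W$.

A learner sees the features of all actions in the current state. It may take an action and observe the reward, or restart from a fresh $S_0$. Either counts as one sample. At the end it returns a program for a possibly history-dependent policy $\pi$. The learner is *$\epsilon$-accurate* if $\mathbb E[v_*(S_0)-v_\pi(S_0)]\le\epsilon$ on every problem satisfying (1). It is *efficient* if it and its program run in polynomial time, with $\gamma$, $A$ and $\epsilon$ fixed. We define

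$$\omega(\gamma,A)\doteq\inf\{x:\text{for every }\epsilon>0\text{ some efficient }\epsilon\text{-accurate learner uses }O(n^x)\text{ samples}\}.$$

We will use the standard identity

$$\mathbb E[v_*(S_0)-v_\pi(S_0)]=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(v_*(S_t)-q_*(S_t,a_t)\big).\tag{2}$$

Always $\omega\ge1$. To see this, take a one-step problem with $n$ equally likely states, in each of which one action pays an unknown sign and the others pay zero. With $o(n)$ samples most states are never seen.

With unlimited computation, $O(n)$ samples are enough (cf. Kearns et al. 2000). A grid of constant mesh in $[-1,1]^n$ has $2^{O(n)}$ points, and by (2) one of their greedy policies is nearly optimal. Under random behavior, importance-weighted returns truncated at a constant horizon are bounded. Hoeffding's inequality therefore evaluates all these policies at once from $O(n)$ episodes. For prediction, the same returns are bounded and nearly unbiased regression targets. Least squares over the cube is convex, so in that case $O(n)$ samples suffice in polynomial time.

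Now consider linear Q-learning in the steady state of uniformly random behavior. Let $e\doteq q_*-\theta^\top\phi$ be its error and $\delta$ its TD error. Because $\max_ae(s,a)^2\le\sum_ae(s,a)^2$, the Cauchy–Schwarz inequality gives

$$(\theta_*-\theta)^\top\mathbb E[\delta\phi]\ \ge\ \mathbb E[e^2]-\gamma\,\mathbb E\big[|e(S,a)|\max_{a'}|e(S',a')|\big]\ \ge\ (1-\gamma\sqrt A)\,\mathbb E[e^2].$$

The expected update thus points toward $\theta_*$ when $\gamma^2A<1$. The condition may look like an artifact of replacing a maximum by a sum. Section 5 will show that it marks a transition for all efficient learners.

## 3. Off-policy Control with Higher Powers of the Error

In the $L^d$ norm the factor $\sqrt A$ becomes $A^{1/d}$ (cf. Munos 2007). Let $k$ be odd, let $d\doteq k+1$, and suppose that $\beta\doteq\gamma A^{1/d}<1$. To repeat the argument above we need the TD error to be uncorrelated with $e^k$. Although $e$ is unknown, $e^k$ is a polynomial in the features and the current estimate, so we can remove the correlation with a whole class of such polynomials. This is low-degree multicalibration (Hébert-Johnson et al. 2018, Gopalan et al. 2022). The class of all degree-$k$ polynomials has dimension of order $n^k$, so we first construct a smaller one.

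Write $k=2j+1$, and index tensors of order $k$ by $(i,x,y)\in[n]\times[n]^j\times[n]^j$. Introduce variables $u_i,u'_x,u''_y$ whose squares equal $1$. Consider linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most four in these variables, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le2$. Let $\mathcal K$ be the set of all tensors

$$M_{ixy}=\tilde{\mathbb E}[u_iu'_xu''_y].$$

Each such functional assigns unit vectors to the monomials of degree at most two, with inner products $\tilde{\mathbb E}[fg]$. Hence $|M_{ixy}|\le1$. The set $\mathcal K$ is symmetric about zero. It contains $\theta^{\otimes k}$ for every $\theta\in[-1,1]^n$, as is seen by taking independent random signs with the appropriate means. Linear functions can be maximized over $\mathcal K$, to any fixed accuracy, by a semidefinite program of size $n^{O(k)}$.

We next bound how well $\mathcal K$ can fit noise. The argument adapts the refutation of semirandom XOR formulas (Abascal, Guruswami & Kothari 2021, Hsieh, Kothari & Mohanty 2023). Its use for generalization follows Barak and Moitra (2016). Let $n\ge2$, fix any $T$ indices $(i_t,x_t,y_t)$, and let $\varepsilon_t$ be independent fair signs. Suppose that

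$$r\doteq n^{\max(1,k/2)}\sqrt{k\log 2n}\,/\,T\le1,\qquad\text{and put }\tau\doteq r^{-1/2}.$$

We claim that

$$\mathbb E\sup_{M\in\mathcal K}\sum_t\varepsilon_tM_{i_tx_ty_t}\le13\,Tr^{1/4}.\tag{3}$$

First take the terms whose pair $(i_t,x_t)$ occurs more than $\tau$ times. Their sum is a bilinear form in the unit vectors of $u_iu'_x$ and $u''_y$, of which there are at most $T/\tau+n^j\le2T\sqrt r$. By Grothendieck's inequality, replacing the unit vectors by signs reduces the maximum by a factor of at most two. The expected maximum of $2^s$ sums of at most $T$ independent signs is at most $\sqrt{2Ts\log2}$. These terms therefore contribute at most $4Tr^{1/4}$. The same bound holds for the remaining terms whose pair $(i_t,y_t)$ occurs more than $\tau$ times.

Divide the other terms into at most $2n$ groups $G$, each with a common $i$ and size at most $\lceil T/n\rceil$. Put $Z_G\doteq\sum_{t\in G}\varepsilon_tu'_{x_t}u''_{y_t}$. By Cauchy–Schwarz these terms sum to at most $(2n\sum_G\tilde{\mathbb E}Z_G^2)^{1/2}$, and

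$$\sum_G\tilde{\mathbb E}Z_G^2\le T+\sum_G\sum_{s\ne t\in G}\varepsilon_s\varepsilon_t\,\tilde{\mathbb E}\big[(u'_{x_s}u'_{x_t})(u''_{y_s}u''_{y_t})\big].\tag{4}$$

Let $W_G$ be the square matrix of side $N\doteq n^{k-1}$ formed by adding $\varepsilon_s\varepsilon_t$ at row $(x_s,x_t)$ and column $(y_s,y_t)$, for each $s\ne t$ in $G$. These matrices are independent with mean zero. Together they contain at most $\Lambda\doteq2T^2/n$ terms, and each has at most $\tau^2$ terms in any row or column.

Let $\Gamma$ and $\Gamma'$ be the diagonal matrices of total row and column counts, with $\Lambda/N$ added to each diagonal entry. Put $\tilde W_G\doteq\Gamma^{-1/2}W_G\Gamma'^{-1/2}$. Both diagonal matrices have trace at most $2\Lambda$, so the double sum in (4) is at most $2\Lambda\|\sum_G\tilde W_G\|$.

By Cauchy–Schwarz, $W_GW_G^\top$ is at most $\tau^2$ times the diagonal matrix of its own row counts. Therefore $\sum_G\tilde W_G\tilde W_G^\top\preceq(\tau^2N/\Lambda)I$, and likewise for the transposes. For fixed $N\times N$ matrices $B_G$ with $\|\sum B_GB_G^\top\|$ and $\|\sum B_G^\top B_G\|$ at most $v$, a randomly signed sum has expected norm at most $\sqrt{2v\log2N}$ (Tropp 2015, Theorem 4.1.1). After symmetrization this gives

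$$\mathbb E\Big\|\sum_G\tilde W_G\Big\|\le2\tau\sqrt{2N\log(2N)/\Lambda}.$$

The grouped terms thus contribute at most $\big(2nT+16\tau T\sqrt{n^k\log2N}\big)^{1/2}\le5Tr^{1/4}$, which proves (3).

A tensor whose entries have absolute sum at most one is the mean of a random signed coordinate tensor. By Jensen's inequality, (3) extends to such tensors. One more symmetrization gives the following.

**Lemma 1.** *If $Z_1,\dots,Z_T$ are i.i.d. tensors with $\|Z_t\|_1\le1$, and $r\le 1$, then*
$$\mathbb E\sup_{M\in\mathcal K}\Big|\Big\langle M,\ \frac1T\sum_tZ_t-\mathbb EZ_1\Big\rangle\Big|\le26\,r^{1/4}.$$

We can now specify the algorithm. It has a depth $\ell$ and a step size $\alpha$, uses $\mathcal K$ in dimension $n+1$, and always behaves uniformly at random. Write $[\cdot]_c$ for clipping to $[-c,c]$, and set $Q_t\doteq0$ for $t\ge\ell$. For $t=\ell-1,\dots,0$, define the one-step target

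$$Y\doteq R_{t+1}+\gamma\big[\max_aQ_{t+1}(S_{t+1},a)\big]_1.$$

Start from $Q=0$ and repeat these steps:

1. Put $\psi\doteq(\phi,Q)/3$ and $h_M\doteq\langle M,\psi^{\otimes k}\rangle$. Then $\|\psi\|_1\le1$ and $|h_M|\le1$.
2. From $T$ fresh episodes, find $M\in\mathcal K$ that maximizes, to within $\alpha$, the sample mean of $(Y-Q)h_M$ at $(S_t,a_t)$.
3. If this mean is at most $2\alpha$, set $Q_t\doteq Q$ and stop. Otherwise replace $Q$ by $[Q+\alpha h_M]_2$.

The returned policy is greedy with respect to $Q_t$ at time $t$. Each $Q_t$ is stored as its list of tensors and can be evaluated in polynomial time.

Suppose that in every batch all the sample means are within $\alpha$ of their expectations. Each update then has $\mathbb E[(Y-Q)h_M]>\alpha$ and lowers $\mathbb E(Y-Q)^2$ by at least $\alpha^2$. There are thus at most $4/\alpha^2$ updates at each depth. On stopping, $\mathbb E[(Y-Q_t)h_M]\le4\alpha$ for all $M\in\mathcal K$. Taking $M=(\theta_*,-1)^{\otimes k}$ and $e_t\doteq q_*-Q_t$ gives

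$$\mathbb E[(Y-Q_t)e_t^k]\le4\cdot3^k\alpha\doteq\xi^d.$$

Let $\|e_t\|$ be the $L^d$ norm of $e_t(S_t,a_t)$ under random behavior. The Bellman equation and Hölder's inequality give

$$\|e_t\|^d=\mathbb E[(q_*-Y)e_t^k]+\mathbb E[(Y-Q_t)e_t^k]\le\beta\|e_{t+1}\|\,\|e_t\|^k+\xi^d.$$

It follows that $\|e_t\|\le\beta\|e_{t+1}\|+\xi$ for $t<\ell$, and hence that $\|e_t\|\le\beta^{\max(\ell-t,0)}+\xi/(1-\beta)$ for all $t$.

Under any policy, a state is at most $A^t$ times as likely at time $t$ as under random behavior. The greedy action loses at most $2\max_a|e_t(S_t,a)|$. By (2), the total loss is at most

$$2\sum_{t\ge0}\gamma^tA^{(t+1)/d}\|e_t\|\le2A^{1/d}\Big(\beta^\ell\big(\ell+\tfrac1{1-\beta}\big)+\frac{\xi}{(1-\beta)^2}\Big).$$

This is at most $\epsilon/2$ for suitable $\ell=O(\log(2/\epsilon))$ and $\alpha=\Theta(\epsilon^d)$. Finally, apply Lemma 1 to $Z=(Y-Q)\psi^{\otimes k}/4$, together with the bounded-differences inequality. A batch size of $T=O(\alpha^{-4}n^{\max(1,k/2)}\sqrt{\log n})$ makes all $O(\ell/\alpha^2)$ batches accurate, except with probability $\epsilon(1-\gamma)/4$. We cut off any loop that exceeds $4/\alpha^2$ updates, and a failure loses at most $2/(1-\gamma)$. This completes the proof of our upper bound.

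**Theorem 2 (Efficient off-policy control).** *If $k$ is odd and $\gamma^{k+1}A<1$, then for every $\epsilon\in(0,1)$ the algorithm above is efficient and $\epsilon$-accurate, and uses*
$$O_{\gamma,A,k}\big(\epsilon^{-7(k+1)}\,n^{\max(1,k/2)}\sqrt{\log n}\big)$$
*samples of uniformly random behavior.*

The same proof applies to an unknown behavior policy that gives every action probability at least $1/B$, with $B$ in place of $A$.

## 4. Hiding Value from an Efficient Learner

Call a law on $\{\pm1\}^N$ *$(k-1)$-wise uniform* if every set of fewer than $k$ coordinates is uniformly distributed. Given such a law and a *key* $u\in\{\pm1\}^\nu$, a *planted clause* is made by drawing $b$ from the law, drawing distinct random indices $i_1,\dots,i_N\in[\nu]$, and displaying the pairs $(i_l,\,b_lu_{i_l})$. A *null clause* displays independent fair signs in place of the $b_lu_{i_l}$.

**Planted CSP Hypothesis.** *Fix $k\ge3$, $\eta>0$, and a $(k-1)$-wise uniform law with full support. No family of randomized polynomial-size circuits distinguishes $\nu^{k/2-\eta}$ planted clauses, made with one uniformly random key, from as many null clauses with advantage $1/3$ for all large $\nu$.*

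This is the usual conjectured threshold for planted constraint satisfaction. It is supported by lower bounds for statistical algorithms (Feldman, Perkins & Vempala 2018) and for sum-of-squares proofs (Kothari et al. 2017). Full support supplies the noise that defeats Gaussian elimination.

Sutton et al. (2016) explain off-policy divergence in terms of a high value that is promised and never paid. We use a similar device within the *true* value function. We split each Bellman residual into a part that is uncorrelated with all low-degree polynomials and a small remainder, the debt. The first part is paid as reward. The debt is paid by slightly changing the value of a new game with a new key. The use of rounds with polynomial values follows Kane et al. (2023), and hiding by matching moments is a standard technique (e.g., Diakonikolas, Kane & Stewart 2017).

A *round* has steps $t=0,\dots,L$. At step $t$, a possibly empty block $b_t$ of hidden bits is generated, and then an action $a_t$ is taken. A round of *order* $k$ and *degree* $m$ consists of:

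- a reduced discount rate $\bar\gamma\in(0,\gamma)$;
- for each $t$ and $a_{0:t}$, a polynomial $z_t$ of degree at most $m$ in $b_{0:t}$, with $z_{L+1}\doteq0$;
- for each *mode* $\sigma\in\{0,1\}$ and each fixed action sequence, a $(k-1)$-wise uniform law of $b_{0:L}$ with full support, such that the law of $b_{0:t}$ depends on the actions only through $a_{0:t-1}$.

Define the residuals, the *debt*, and the *gap* by

$$\delta_t\doteq z_t-\bar\gamma\max_{a_{t+1}}z_{t+1},\qquad D\doteq\sup\frac{|\mathbb E^\sigma[\delta_th]|}{\mathbb E^\sigma|h|},\qquad\Delta\doteq V^1-V^0,$$

where $V^\sigma\doteq\mathbb E^\sigma\max_{a_0}z_0$. The supremum is over modes, action sequences, steps, and nonzero multilinear polynomials $h(b_{0:t})$ of degree less than $k$. The round is *solvent* if

$$V^0\ge0,\qquad\Delta>0,\qquad D\le(\gamma-\bar\gamma)\Delta/4.\tag{5}$$

Fix a solvent round. For each mode and each $a_{0:t}$, the Hahn–Banach theorem gives a function $P_t(b_{0:t})$ with $|P_t|\le D$ such that $H_t\doteq\mathbb E^\sigma[\delta_t\mid b_{0:t}]-P_t$ satisfies

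$$\mathbb E^\sigma[H_th]=0\quad\text{for all }h(b_{0:t})\text{ of degree less than }k.\tag{6}$$

Put $\zeta\doteq1-\bar\gamma/\gamma$ and $\bar V\doteq(V^0+V^1)/2$. Define constants by

$$c_{L+1}=0,\qquad c_t=\bar\gamma c_{t+1}+\tfrac12(\gamma-\bar\gamma)(\bar V+c_0).$$

These equations have a nonnegative solution because $(\gamma-\bar\gamma)/(1-\bar\gamma)<1$.

We now build an MDP from $J\doteq\lceil k\log_2\nu\rceil$ rounds with independent keys $u^1,\dots,u^J$. The keys stay fixed across episodes. Round $j$ displays its bits as in a planted clause with key $u^j$, one block at a time. Modes are not displayed, and the first round has mode $1$. Let $\kappa>0$ be a small constant. After action $a_t$:

- With probability $1-\zeta$, the reward is zero and the round continues. If $t=L$, the episode ends instead.
- With probability $\zeta$, the round *exits*, and the reward is a sign with mean $\kappa H_t/\zeta$. The episode then ends with probability $1/2$. Otherwise the next round begins, in mode $1$ with probability $\frac12+\frac{2P_t}{(\gamma-\bar\gamma)\Delta}$. This is a probability by (5).

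An exit from round $J$ always ends the episode, and its reward uses $H_t+P_t+\frac12(\gamma-\bar\gamma)(\bar V+c_0)$ in place of $H_t$. An ended episode stays in an absorbing state with zero rewards and features. Every other state is the visible history of the episode. Averaging over the modes given that history defines a finite MDP.

We claim that $q_*=\kappa(z_t+c_t)$. For fixed keys, this is a function of the state and action. Conditional on the history and the current mode, its Bellman backup is $\kappa$ times

$$H_t+\bar\gamma\big(\mathbb E^\sigma[\max z_{t+1}\mid b_{0:t}]+c_{t+1}\big)+\frac{\gamma-\bar\gamma}2\Big(\bar V+c_0+\frac{2P_t}{\gamma-\bar\gamma}\Big)=z_t+c_t.$$

The same sum arises in round $J$. The identity survives averaging over the mode, and the Bellman optimality equation has a unique solution, so the claim holds.

Each hidden bit is a displayed sign times a coordinate of the key. Thus $q_*$ is linear in the concatenation $\theta_*$ of the tensors $(1,u^j)^{\otimes m}$, with $n=J(\nu+1)^m$ features that can be computed without the keys. Choose $\kappa$, independently of $\nu$, so that $\|\phi\|_1\le1$ and all exit rewards have means in $[-\frac12,\frac12]$. Then (1) holds, and $\mathbb Ev_*(S_0)\ge\kappa\Delta$.

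Suppose that an efficient learner is $(\kappa\Delta/2)$-accurate with $O(n^x)$ samples, where $x<k/(2m)$. We enforce its time and sample limits on all inputs. In *world $j$*, the first $j$ rounds are as described, with random keys, and later rounds have fair independent displayed signs and exit rewards. Let $g_j$ be the expected return when we train the learner in world $j$ and then run its policy there for one episode.

We have $g_0=0$ and $g_J\ge\kappa\Delta/2$. An episode reaches round $J$ with probability at most $2^{1-J}$, so $g_{J-1}=g_J-o(1)$. For large $\nu$, therefore, some $j<J$ has

$$g_j-g_{j-1}\ge\kappa\Delta/(4J).\tag{7}$$

We turn this difference into a distinguisher. For each mode $\sigma$, step $t$, action sequence $a_{0:t}$, and sign $R$, reweight the law of $b_{0:t}$ by $1+R\kappa H_t/\zeta$. By (6), the result is a $(k-1)$-wise uniform probability law with full support. It is the law of the hidden bits given that the exit reward is $R$, and that reward is marginally a fair sign. The product of these finitely many laws is again $(k-1)$-wise uniform with full support. One clause for the product supplies a clause for whichever factor we need.

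Given such clauses, we simulate rounds before $j$ with keys of our own, which also determines the mode of round $j$. We simulate rounds after $j$ with fair signs, so the debt of round $j$ is never needed.

For round $j$ itself, first draw its final step $t$ and whether it exits. These are independent of the actions. Guess $a_{0:t}$ uniformly, draw a fair sign $R$, and display the corresponding part of a fresh clause, paying $R$ if there is an exit. If the learner's actions differ from the guess, rewind it to the start of the round and try again. If it leaves the round early, complete its actions with a fixed default before comparing.

The probability of any accepted transcript is exactly $A^{-(t+1)}$ times its probability in the true interaction. Accepted transcripts thus have the correct law. Allowing $O(\log\nu)$ attempts per round makes the total failure probability at most $1/\nu$. Planted clauses now produce world $j$, and null clauses produce world $j-1$.

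Repeat the experiment $O(J^2)$ times. In each repetition, multiply the displayed signs by the corresponding entries of a fresh random vector in $\{\pm1\}^\nu$, which makes the keys independent across repetitions. By (7) and Chebyshev's inequality, the average return distinguishes the two cases with advantage above $1/3$. The index $j$, the decision threshold, and sufficiently precise values of the round's real constants can be built into the circuit. It uses $\nu^{mx}\operatorname{polylog}\nu$ clauses, and $mx<k/2$. We have established the following.

**Proposition 3.** *Under the Planted CSP Hypothesis, a solvent round of order $k\ge3$ and degree $m$ implies $\omega(\gamma,A)\ge k/(2m)$.*

## 5. Hardness Beyond the Stability Threshold

Suppose that $\gamma^2A>1$, and choose $\bar\gamma<\gamma$ with $\bar\gamma^2A>1$. We construct a solvent round of order $3$ and degree $1$. The idea is to let value grow as $\bar\gamma^{-t}$ along a secret path. A fixed action sequence stays on the path with probability $A^{-t}$, so second moments decay. Correlations of the residual with quadratic terms need not decay, and we cancel them with a rare negative copy of the path. We first use real variables and then encode them in bits.

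Draw the following independently:

- A symmetric variable $g$. In mode $1$ it is $\pm\frac12$. In mode $0$ it is $\pm1$ with total probability $\frac14$, and zero otherwise.
- A uniformly random path $a^*_{1:L}$.
- A type $\tau$, which is *empty* with probability $\frac12$ and takes each value $0,\dots,L$ with probability $w\doteq1/(2L+2)$.
- Noise variables $U_t(a)$, uniform on $[-1,1]$.

Assign each action a sign $s(a)$, using both signs, and let $\alpha\doteq1+s(a_0)g\in[0,2]$. Put $x_0(a)\doteq Lw(1+s(a)g)$ and, for $1\le t\le L$,

$$x_t(a)\doteq\alpha\,\bar\gamma^{-t}\,\mathbf 1\{(a_{1:t-1},a)=a^*_{1:t}\}\times\begin{cases}0&\tau\text{ empty},\\-1&\tau=0,\\ \mathbf 1\{t\le\tau\}&\tau\ge1.\end{cases}$$

Let $\eta\doteq L^{-1/2}$, $X_t\doteq x_t+\eta U_t\in\mathbb R^A$, and $z_t\doteq X_t(a_t)$.

The mean of $|g|$ is $\frac12$ in mode $1$ and $\frac14$ in mode $0$. Hence $\Delta\ge\frac1{16}-2\eta$, and $V^0>0$ for large $L$. On the other hand, the first two moments of $g$ do not depend on the mode, and $X\doteq X_{0:L}$ is affine in $g$. For each action sequence, $X$ therefore has the same mean and covariance in both modes.

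We now bound the debt against quadratic polynomials $h(X_{0:t})$. The residual $\delta_t$ is within $2\eta$ of its noiseless version $\bar\delta_t$. At step zero, $\bar\delta_0=\alpha(Lw-\mathbf 1\{\tau\ge1\})$, which has mean zero given $g$ and $X_0$. For $t\ge1$, the maximum over actions ignores the negative entry because $A\ge2$, and so

$$\bar\delta_t=\alpha\,\bar\gamma^{-t}\,\mathbf 1\{a_{1:t}=a^*_{1:t}\}\big(\mathbf 1\{\tau=t\}-\mathbf 1\{\tau=0\}\big).$$

On the two events that contribute, $x_{1:t}$ equals $y$ and $-y$ respectively, where $y$ has entry $\alpha\bar\gamma^{-i}$ at each coordinate $(i,a_i)$ and zeros elsewhere. Write $\partial_i$ for the derivative in that coordinate, and $U$ for $U_{1:t}$. Because $h$ is quadratic and $U$ has mean zero,

$$\begin{aligned}\mathbb E[\bar\delta_th]&=w(\bar\gamma A)^{-t}\,\mathbb E\big[\alpha\big(h(X_0,\eta U+y)-h(X_0,\eta U-y)\big)\big]\\&=2w(\bar\gamma A)^{-t}\sum_{i=1}^t\bar\gamma^{-i}\,\mathbb E\big[\alpha^2\,\partial_ih(X_0,0)\big].\end{aligned}$$

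The empty type controls these derivatives. Averaging over $U$ gives $\mathbb E_U[U_i(a_i)h(X_0,\eta U)]=\frac\eta3\partial_ih(X_0,0)$. The empty type has probability $\frac12$, so

$$\mathbb E|\partial_ih(X_0,0)|\le\tfrac3\eta\,\mathbb E|h(X_0,\eta U)|\le\tfrac6\eta\,\mathbb E|h|.$$

Combining these bounds,

$$\frac{|\mathbb E[\delta_th]|}{\mathbb E|h|}\le2\eta+\frac{24}{\eta L}\,\sup_{t\ge1}\,t(\bar\gamma^2A)^{-t}=O(L^{-1/2}).\tag{8}$$

This is the only place where $\bar\gamma^2A>1$ is used. Fix $L$ large enough that the inequalities (5) hold strictly.

It remains to encode $X$ in pairwise uniform bits. For each action sequence, write $X=\mathbb EX+CY$, where $C$ is the lower-triangular Cholesky factor of the covariance. The noise makes $C$ invertible. Both $C$ and $\mathbb EX$ are common to the two modes, and their rows through step $t$ depend only on $a_{0:t-1}$. In each mode $Y$ is bounded, has a density, and has mean zero and identity covariance.

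Represent each coordinate $Y_i$ by a group of $N$ bits, for large $N$. Independently for each $i$, round $\sqrt{N-1}\,Y_i$ randomly to $\Sigma_i\in N+2\mathbb Z$, with an error of conditional mean zero, conditional variance exactly one, and magnitude at most four. To do this, round without bias to one of the two nearest points, which has variance at most one, and then add a symmetric step of $\pm2$ with the probability needed to reach one. Choose the group's bits uniformly subject to having sum $\Sigma_i$.

Now $\mathbb E\Sigma_i=0$, $\mathbb E\Sigma_i^2=N$, and $\mathbb E\Sigma_i\Sigma_{i'}=0$ for $i\ne i'$. By exchangeability within groups, these equations say that the bits are pairwise uniform. To obtain full support, decide at the start of the round, with probability $1/N$, to use uniform bits throughout. Put $\hat Y\doteq\Sigma/\sqrt{N-1}$, and redefine $z_t$ as coordinate $(t,a_t)$ of $\mathbb EX+C\hat Y$. This is a round of order $3$ and degree $1$.

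To bound its debt, average any quadratic test over permutations within the groups. This preserves $\mathbb E[\delta_th]$, cannot increase $\mathbb E|h|$, and turns $h$ into a quadratic polynomial in $\hat Y$. As $N\to\infty$, $\hat Y$ converges to $Y$ in every $L^s$ with $s<\infty$. Both expectations therefore converge uniformly over polynomials with coefficient norm one. The limiting denominator is bounded away from zero on that compact set, because $Y$ has a density. Thus the bound (8) holds in the limit. The values $V^0$ and $V^1$ converge too, so the round is solvent for a large fixed $N$.

Proposition 3 and Theorem 2 now locate the first transition exactly.

**Theorem 4 (The threshold $\gamma^2A=1$).** *Let $A\ge2$. If $\gamma^2A<1$, then $\omega(\gamma,A)=1$. If $\gamma^2A>1$, then under the Planted CSP Hypothesis $\omega(\gamma,A)\ge3/2$, with equality whenever $\gamma^4A<1$.*

## 6. The General Case

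Two more rounds give the higher steps and the dependence on the horizon. Let $\mathcal U$ be the uniform law on $\{\pm1\}^N$. Under $\mathcal U$, every polynomial $h$ of degree less than $k$ satisfies $\|h\|_2\le\mathrm e^{k-1}\|h\|_1$ (O'Donnell 2014, Theorem 9.22). Hence, for any function $F$ and level $c\ge0$,

$$|\mathbb E_{\mathcal U}[Fh]|\le\big(c+\mathrm e^{k-1}\|F\,\mathbf 1\{|F|>c\}\|_2\big)\,\mathbb E_{\mathcal U}|h|.\tag{9}$$

**Many actions.** Let $k\ge3$ be odd and $A\ge(2100/\gamma)^{k-1}$. We use a single step, so $L=0$, and take $\bar\gamma=\gamma/2$. Put

$$s\doteq\lceil(128/\gamma)^2\rceil,\qquad N\doteq(k-1)s,\qquad B\doteq(\mathrm e^3s)^{(k-1)/2}.$$

We first need a $k$-wise uniform law with a large atom at the all-ones vector (cf. Peled, Yadin & Yehudayoff 2011). There are at most $(\mathrm es)^{k-1}$ monomials of degree less than $k$. Every polynomial of such degree therefore has

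$$|h(1,\dots,1)|\le(\mathrm es)^{(k-1)/2}\|h\|_2\le B\|h\|_1.$$

By Hahn–Banach, some $f$ with $|f|\le B$ satisfies $\mathbb E_{\mathcal U}[fh]=h(1,\dots,1)$ for all these polynomials. Take the measure $(1-f/2B)\,\mathcal U$ and add mass $1/2B$ at the all-ones vector. The result is a $(k-1)$-wise uniform probability law. Average it with its reflection $b\mapsto-b$ to obtain $\mathcal U'$. Because $k$ is odd, $\mathcal U'$ is $k$-wise uniform. It is at least $\mathcal U/2$ everywhere and puts mass at least $1/4B$ on the all-ones vector.

Let $A'\doteq\lceil12B\rceil$. Then $A'\le(13\mathrm e^3s)^{(k-1)/2}\le A$. Give each of $A'$ actions an independent group of $N$ bits, and let the other actions duplicate the first. The groups have law $\mathcal U$ in mode $0$ and $\mathcal U'$ in mode $1$. Let $z_0$ be the mean of the chosen group.

In mode $1$, some group is all ones with probability at least $1-\mathrm e^{-3}$, so $V^1\ge0.9$. In mode $0$,

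$$0\le V^0\le\sqrt{2\log(A')/N}\le\sqrt{\log(13\mathrm e^3s)/s}<0.4.$$

Hence $\Delta\ge\frac12$.

For the debt, conditioning reduces every test to a polynomial in the chosen group. Apply (9) with $F=z_0$ and $c=\sqrt{8/s}$. Under $\mathcal U$ we have $\mathbb P(|z_0|>c)\le2\mathrm e^{-4(k-1)}$ and $\mathbb Ez_0^4\le3/N^2$. By Cauchy–Schwarz, the debt in mode $0$ is at most $c+6^{1/4}/\sqrt N\le4/\sqrt s$.

In mode $1$, the numerator $\mathbb E[z_0h]$ is unchanged because $z_0h$ has degree at most $k$, and the denominator is at least half as large. Thus $D\le8/\sqrt s\le\gamma/16$. The round is solvent, and $\omega\ge k/2$.

**Long horizons.** Now let $A\ge2$ be arbitrary, suppose that $p\ge100$, and take $\bar\gamma=\gamma^2$. Let $L$ be a large multiple of $64$, and put

$$N\doteq L\lfloor\log_2A\rfloor,\qquad k\doteq N/32,\qquad m\doteq\lceil8L\log(1/\gamma)\rceil.$$

Here $k$ is even and $N\ge0.72\,Lp\log(1/\gamma)$.

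All bits are generated at step zero. There are $N$ uniform *target* bits and, independently, $k$ bits $g_1,\dots,g_k$ with density $1\pm\frac12\prod_ig_i$, the sign depending on the mode. The first action chooses one of the two stakes $\alpha=\frac12(1\pm\frac1k\sum_ig_i)\in[0,1]$. Each later action guesses the next $\lfloor\log_2A\rfloor$ target bits, and every guess is available. If $E_t$ is the number of wrongly guessed bits through step $t$, let

$$z_t\doteq\bar\gamma^{L-t}\,\alpha\,(1-E_t/N)^m.$$

This round has order $k$ and degree $m+1$. A correct guess leaves $E_t$ unchanged and maximizes $z_{t+1}$, so $\delta_t=0$ for $t<L$.

At the last step, condition on $g$ and apply (9) to $F=(1-E_L/N)^m$ with $c=(3/4)^m$. Hoeffding's inequality gives $\mathbb P(F>c)\le\mathrm e^{-N/8}$, and therefore

$$D\le(3/4)^m+\mathrm e^{-N/32}\le2\gamma^{2.25L}.$$

For the gap, let $G\doteq g_1+\dots+g_{k-1}$. This is odd, so $|G+g_k|=|G|+g_k\operatorname{sgn}G$. Consequently

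$$\Big|\mathbb E_{\mathcal U}\Big[|G+g_k|\prod_{i\le k}g_i\Big]\Big|=\Big|\mathbb E_{\mathcal U}\Big[\operatorname{sgn}G\prod_{i<k}g_i\Big]\Big|=2^{2-k}\binom{k-2}{k/2-1}\ge\frac1k.$$

The second equality follows by averaging over $g_{k-1}$, which leaves only the outcomes where the first $k-2$ bits sum to zero. With the modes labeled appropriately, $\Delta\ge\gamma^{2L}/(2k^2)$, and clearly $V^0\ge0$.

Since $k$ grows only linearly in $L$, the ratio $D/\Delta$ tends to zero, and the round is solvent for large $L$. Proposition 3 then gives $\omega\ge k/(2m+2)$, which exceeds $p/720$ for large $L$. When $p<100$, the same bound follows from $\omega\ge1$.

Together with Theorems 2 and 4, these two constructions prove our main result.

**Theorem 5 (Sample exponent of efficient control).** *Let $\gamma\in(0,1)$, $A\ge2$, and $p=\log A/\log(1/\gamma)$. Then*
$$1\le\omega(\gamma,A)\le\max\big(1,\ \lfloor p/2\rfloor+\tfrac12\big),$$
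*and the upper bound is achieved off-policy. Under the Planted CSP Hypothesis,*

- *$\omega(\gamma,A)\ge3/2$ whenever $p>2$;*
- *$\omega(\gamma,A)\ge k/2$ for every odd $k\ge3$ with $A\ge(2100/\gamma)^{k-1}$;*
- *$\omega(\gamma,A)\ge p/720$ in all cases.*

*In particular, under the hypothesis the upper bound is exact for every $A$ when $p<4$ and $p\ne2$. For each fixed $p$ that is not an even integer, it is exact for all sufficiently large $A$.*

For the last assertion, take $k=2\lfloor p/2\rfloor+1$. The required inequality becomes $A^{1-(k-1)/p}\ge2100^{k-1}$, and the power of $A$ is positive.

## 7. Conclusions and Future Work

We have shown that representability of the optimal values suffices for polynomial-time off-policy control at every fixed discount rate. Under the Planted CSP Hypothesis, the data required are nearly linear in the number of features when $\gamma^2A<1$ and superlinear when $\gamma^2A>1$. With two actions, the exponent is $1$ below $\gamma\approx0.707$ and $3/2$ from there to $\gamma\approx0.841$. It grows as $\Theta(1/(1-\gamma))$ as $\gamma\to1$. These costs are computational, since $O(n)$ samples always contain enough information.

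Several questions remain. The boundary $\gamma^2A=1$ is not settled. With few actions and $p\ge4$, we have determined the exponent only to within a constant factor. The construction of Section 5 relies on a linear change of variables to match second moments, and we know of no counterpart for fourth moments. The exact upper bound also uses the scaling in (1), and may differ for other feature geometries.

Our hard problems contain features that are seen very rarely. The lower bounds therefore leave room for algorithms whose cost depends on the conditioning of the feature covariance. Finally, the algorithm of Section 3 stores tensors and solves semidefinite programs. It remains open how many samples are needed by a control method with the linear memory and per-step computation of emphatic TD($\lambda$).

## References

Abascal, J., Guruswami, V., Kothari, P. K. (2021). Strongly refuting all semi-random Boolean CSPs. In *Proceedings of SODA*.

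Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. In *Proceedings of ICML*.

Barak, B., Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *Proceedings of COLT*.

Chen, Z., Zhang, S., Doan, T. T., Clarke, J.-P., Maguluri, S. T. (2022). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica 146*.

Diakonikolas, I., Kane, D. M., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*.

Fan, C. (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.

Feldman, V., Perkins, W., Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing 47*.

Golowich, N., Moitra, A., Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.

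Gopalan, P., Kim, M. P., Singhal, M., Zhao, S. (2022). Low-degree multicalibration. In *Proceedings of COLT*.

Hébert-Johnson, U., Kim, M. P., Reingold, O., Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of ICML*.

Hsieh, J.-T., Kothari, P. K., Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. In *Proceedings of SODA*.

Kane, D., Liu, S., Lovett, S., Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. In *Proceedings of COLT*.

Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, Cs., Weisz, G. (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

Kearns, M., Mansour, Y., Ng, A. Y. (2000). Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*.

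Kothari, P. K., Mori, R., O'Donnell, R., Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. In *Proceedings of STOC*.

Maei, H. R., Szepesvári, Cs., Bhatnagar, S., Sutton, R. S. (2010). Toward off-policy learning control with function approximation. In *Proceedings of ICML*.

Melo, F. S., Meyn, S. P., Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. In *Proceedings of ICML*.

Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization 46*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Peled, R., Yadin, A., Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms 38*.

Sutton, R. S., Mahmood, A. R., White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research 17*. arXiv:1503.04269.

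Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning 8*.

Xie, T., Jiang, N. (2021). Batch value-function approximation with only realizability. In *Proceedings of ICML*.

Yu, H. (2015). On convergence of emphatic temporal-difference learning. In *Proceedings of COLT*. arXiv:1506.02582.
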